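\documentclass[abstract=true, DIV=14]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\ALG}{\mathsf{ALG}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{The price of incrementality in priority $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the priority $k$-center problem, the points of a metric space carry weights, and we seek $k$ centers that minimize the largest weighted distance from a point to its nearest center. For equal weights, two different barriers lie at the same factor. The ratio $2$ is best possible in polynomial time unless $P=NP$, and Kozma recently showed that it is also best possible for \emph{incremental} algorithms, which have unlimited time but must open centers without knowing $k$.

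We show that weights separate the two barriers. The computational one is known to stay at $2$, but the price of incrementality rises to exactly $3$. More precisely, it is $\min\{3,1+\alpha\}$ when the nonzero weights are within a factor $\alpha$ of each other. The 1985 greedy algorithm of Dyer and Frieze is therefore optimal among incremental algorithms, for every $\alpha$. In a further contrast with the unweighted problem, the worst case does not occur on the line: we give a polynomial-time incremental algorithm with ratio $2.99$ for Euclidean inputs of any dimension.
\end{abstract}

\section{Introduction}\label{sec1}

Let $S$ be a set of $n$ points with a metric $d$ and weights $w\colon S\to\mathbb{R}_{\geq 0}$. The \emph{priority} (or \emph{vertex-weighted}) \emph{$k$-center} problem asks for a set $C\subseteq S$ of $k$ centers minimizing
$$\cost(C)=\max_{x\in S}\ w(x)\cdot d(x,C),$$
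where $d(x,C)=\min_{c\in C}d(x,c)$. A weight may stand for the population of a town, or for the urgency of serving it. We call points of positive weight \emph{clients}, and points of weight zero \emph{sites}; a site can host a center but has no demand of its own. If all weights are $1$, we obtain the usual $k$-center problem.

An \emph{incremental} algorithm sees the whole input except for $k$. It outputs an ordering of $S$, and its solution at \emph{level} $k$ consists of the first $k$ points. Write $\ALG_k$ for the cost of this solution and $\OPT_k$ for the least cost of any $k$ centers. The \emph{ratio} $\cR$ of the algorithm is the least number such that $\ALG_k\leq \cR\cdot\OPT_k$ for all inputs and all levels. Following Kozma~\cite{Koz26}, we call the best achievable ratio, with no limit on running time, the \emph{price of incrementality}.

Without weights the picture is complete. Gonzalez's farthest-point algorithm~\cite{Gon85} is incremental and has ratio $2$. Doing better is NP-hard even if $k$ is known~\cite{HN79}, and no incremental algorithm does better even on the line~\cite{Koz26}. Kozma points out that the two lower bounds have unrelated proofs, and that nothing evidently forces them to agree.

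Weights offer a natural test of whether they must, since the weighted problem has two classical algorithms with different guarantees. Dyer and Frieze~\cite{DF85} start from a heaviest client and repeatedly open the client of largest weighted distance from the current centers. This is incremental, and has ratio $\min\{3,1+\alpha\}$ if the weights of the clients are within a factor $\alpha$ of each other. Plesn\'ik~\cite{Ple87} soon improved the ratio to $2$, matching the hardness bound. His algorithm guesses $\OPT_k$ and scans the clients from heaviest to lightest, so its solutions for different $k$ need not be nested. To our knowledge, it has not been asked whether this loss was necessary:

\smallskip
\textbf{\emph{Can the factor $2$ for priority $k$-center be achieved incrementally?}}
\smallskip

We show that it cannot, and that the guarantee of Dyer and Frieze is exactly the price of incrementality.

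\begin{theorem}\label{thm1}
Let $\alpha\geq1$. On inputs whose nonzero weights are within a factor $\alpha$ of each other, every incremental algorithm has ratio $\cR\geq\min\{3,1+\alpha\}$. The bound $\cR\geq 3$ also holds for inputs with all weights in $[1/6,1]$.
\end{theorem}

The unweighted lower bound is attained on the line, and one might expect the same here. The greedy algorithm is indeed no better on the line than in general. A different algorithm, however, beats the factor $3$ in every Euclidean space.

\begin{theorem}\label{thm2}
For Euclidean inputs of arbitrary dimension and with arbitrary weights, there is a polynomial-time incremental algorithm with ratio $\cR\leq 2.99$. Already on the line, every incremental algorithm has ratio $\cR\geq1+\sqrt2$.
\end{theorem}

Theorem~\ref{thm1} also has a consequence for clustering without weights. In \emph{$\ell_p$-clustering}, the input is a multiset $S$ and the cost is $(\sum_{x\in S}d(x,C)^p)^{1/p}$. This gives $k$-median for $p=1$ and ordinary $k$-center for $p=\infty$. The price of incrementality is $2$ at $p=\infty$, but it does not tend to $2$ as $p$ grows.

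\begin{corollary}\label{cor}
For finite $p\geq 1$, every incremental algorithm for $\ell_p$-clustering has ratio at least $3-O(1/\sqrt p)$.
\end{corollary}

All algorithms in this paper are deterministic.

\paragraph{The continuous problem.} If centers may be placed anywhere in an ambient metric space, the same bounds $\min\{3,1+\alpha\}$, $1+\sqrt2$, and $2.99$ hold. Our constructions with sites force the algorithm to open only clients, whatever other locations are available. Our upper bounds rest on a packing argument that does not depend on where the optimal centers lie.

\paragraph{Related work.} For incremental priority $k$-center, the best previous bounds that we know of are the lower bound $2$ of~\cite{Koz26} and the upper bound of~\cite{DF85}, both in general metrics and on the line. For known $k$, the problem is solvable in polynomial time on trees~\cite{KH79}. See~\cite{BCCN21} for its history and its connection to fair clustering. It should be distinguished from the variant in which weights are opening costs.

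Incremental $k$-median was introduced by Mettu and Plaxton~\cite{MP03}. Its price is at most $8$~\cite{CKNY08,LNRW10} and at least $2.01$~\cite{CH11}. We borrow one device from the lower bound in~\cite{MP03}, also used for continuous $k$-center in~\cite{Koz26}: a final level with negligible optimum prevents the algorithm from opening anything but clients. On its own, this device gives the factor $2$. Our algorithm sometimes moves from the greedy choice to a heavier client nearby, which is in the spirit of~\cite{Ple87,MP03}.

\section{The lower bound}\label{sec2}

We first give a small example on the line with $\cR\geq1+\sqrt2$, and then iterate its mechanism to reach $3$.

It is convenient to work with the \emph{tolerance} $a(x)=1/w(x)$ of a client $x$. In a solution of cost $r$, the client has a center within distance $r\cdot a(x)$. If two clients $x,y$ share their nearest center, then by the triangle inequality the cost is at least
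$$\tau(x,y)=\frac{d(x,y)}{a(x)+a(y)}.$$

If an input has $K$ clients, then $\OPT_K=0$. Hence \emph{the first $K$ centers of an algorithm with finite ratio are exactly the clients}. At lower levels, sites can thus help the optimum, but not the algorithm.

\subsection{Two levels on the line}\label{sec21}

Let $\rho=1+\sqrt2$. Place clients at positions $1,2,\dots,6$, with weights
$$\Big(2,~\sqrt2,~1,~1,~\sqrt2,~2\Big).$$
Between any two consecutive clients $x,y$, place a site that divides the gap in the proportion $a(x):a(y)$. It serves both at cost $\tau(x,y)$.

The clusters $\{1,2\},\{3,4\},\{5,6\}$ show that $\OPT_3\leq\max\{2/\rho,1/2\}=2/\rho$. The clusters $\{1\},\{2,3\},\{4,5\},\{6\}$ show that $\OPT_4\leq\sqrt2/\rho$. An algorithm with $\cR<\rho$ must therefore achieve $\ALG_3<2$ and $\ALG_4<\sqrt2$, using clients only.

The first inequality forces it to open $1$ and $6$. Its remaining center must be within distance $1$ of both $3$ and $4$, so it is one of these two. The second inequality forces the first four centers to be $1,2,5,6$, a contradiction. This proves the lower bound of Theorem~\ref{thm2}.

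\subsection{Many levels on a grid}\label{sec22}

In the example, the algorithm has to spend a center on light clients that the optimum later serves together with heavy ones. This leaves the algorithm one center short. We now arrange for such a shortage to force the same mistake again, with ever lighter clients.

Fix $\alpha\in[1,2]$ and an integer $m\geq1$, and let $\theta=\big(\frac{1+\alpha}{2}\big)^{1/m}$. For $0\leq j\leq m$, define
$$a_j=2\theta^j-1,\qquad r_j=\frac{3}{1+a_j},\qquad k_j=2^{m+1}-2^{m-j}.$$
Then $1=a_0\leq\dots\leq a_m=\alpha$ and $\frac32=r_0\geq\dots\geq r_m\geq1$, with $r_{j-1}=\theta r_j$.

The clients form a grid with $2^m$ rows and $N=2^m+1$ columns. The rows are divided into \emph{layers}: layer $0$ is a single row, and layer $j$ has $2^{m-j}$ rows, for $1\leq j\leq m$. Clients in layer $j$ have tolerance $a_j$. Layers $1,\dots,j$ have $2^m-2^{m-j}$ rows in total, so
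\begin{equation}\label{eq:count}
N+(\text{number of rows in layers }1,\dots,j)=k_j+1\qquad\text{for }0\leq j\leq m.
\end{equation}

Distances are given by shortest paths in a graph. There are two kinds of edges between clients.
\begin{itemize}
\item Any two clients in the same row are joined by a \emph{row edge}. Its length is $3$ in layer $0$, and $1+a_j$ in layer $j\geq1$.
\item Two clients in the same column are joined by a \emph{column edge} of length $3$ if they are in the same layer, or if one of them is in layer $0$.
\end{itemize}
There are also two kinds of sites.
\begin{itemize}
\item Each row has a \emph{row site}, joined to each client of the row by an edge half as long as the row edges of that row.
\item For each $1\leq j\leq m$, each column has a \emph{$j$-site}. It is joined to each client $x$ of that column in layer $0$ or $j$ by an edge of length $r_j\cdot a(x)$.
\end{itemize}
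Any two neighbors of a site are adjacent, and the detour through the site is no shorter than their edge. For a $j$-site this follows from $2r_ja_j\geq r_j(1+a_j)=3$. We can thus ignore the sites when computing distances between clients.

The optimum can serve each layer either by rows or by columns.

\begin{lemma}\label{lem:opt}
For $0\leq j\leq m$, we have $\OPT_{k_j}\leq r_j$.
\end{lemma}

\begin{proof}
A row site serves its row at cost $3/2$ in layer $0$, and at cost $(1+a_i)/(2a_i)\leq1$ in layer $i\geq1$. Opening all $k_0=2^m$ row sites settles the case $j=0$.

For $j\geq1$, open the $N$ $j$-sites, which serve layers $0$ and $j$ at cost $r_j$. Serve the other $2^m-1-2^{m-j}$ rows from their row sites, at cost at most $1\leq r_j$. The number of centers is $N+2^m-1-2^{m-j}=k_j$.
\end{proof}

The algorithm, on the other hand, pays heavily for a client that has no center next to it.

\begin{claim}\label{cl:far}
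Let $x$ be a client in layer $j\geq1$, and let $y\neq x$ be a client not adjacent to $x$. Then $w(x)\cdot d(x,y)\geq3r_j$.
\end{claim}

\begin{proof}
Consider the first two edges of a shortest path from $x$ to $y$ that avoids the sites. If the first is a row edge, then the second is a column edge, since two consecutive row edges could be replaced by one. If the first is a column edge, then it ends in layer $0$ or $j$, so the second has length at least $\min\{3,1+a_j\}=1+a_j$. In both cases $d(x,y)\geq4+a_j$, and
$$w(x)\cdot d(x,y)\geq\frac{4+a_j}{a_j}\geq\frac{9}{1+a_j}=3r_j.$$
The second inequality is equivalent to $(a_j-2)^2\geq0$.
\end{proof}

We can now follow the shortage from one level to the next.

\begin{lemma}\label{lem:alg}
For every ordering of the clients, either $\ALG_{k_{j-1}}\geq3r_j$ for some $1\leq j\leq m$, or $\ALG_{k_m}\geq3$.
\end{lemma}

\begin{proof}
Suppose that $\ALG_{k_{j-1}}<3r_j$ for all $1\leq j\leq m$. We show by induction on $j$ that the first $k_{j-1}$ centers meet every row of layer $j$.

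Assume that they miss such a row. By Claim~\ref{cl:far}, each of its $N$ clients is adjacent to one of these centers. That center is not in the same row, so it is in the same column, in layer $0$ or $j$. This accounts for $N$ distinct centers. By induction, and because centers are never closed, each row of layers $1,\dots,j-1$ contains a further center. By~\eqref{eq:count}, we have found $k_{j-1}+1$ centers among the first $k_{j-1}$, a contradiction.

It follows that the first $k_m$ centers meet every row of layers $1,\dots,m$. By~\eqref{eq:count} again, they cannot also include all $N$ clients of layer $0$. An omitted client of layer $0$ has weight $1$ and is at distance at least $3$ from all other clients. Hence $\ALG_{k_m}\geq3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
There are $K=2^mN>k_m$ clients, and an algorithm with finite ratio opens them first. Lemmas~\ref{lem:opt} and~\ref{lem:alg} give
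\begin{equation}\label{eq:ratio}
\cR\geq\min\left\{\min_{1\leq j\leq m}\frac{3r_j}{r_{j-1}},~\frac{3}{r_m}\right\}=\min\left\{\frac3\theta,~1+\alpha\right\}.
\end{equation}
Since $\theta\to1$ as $m\to\infty$, the first statement follows for $\alpha\leq2$. For larger $\alpha$, use the construction for $\alpha=2$.

For the second statement, take $\alpha=2$ and raise the weight of every site to $1/6$; we keep the names ``client'' and ``site'' for the same points as before. Every site is within distance $3/2$ of a client. In the solutions of Lemma~\ref{lem:opt}, every client is within distance $2r_j\leq3$ of a center. A site thus contributes at most $\frac16\cdot\frac92<1\leq r_j$, and the lemma remains valid.

Opening all clients shows that $\OPT_K\leq1/4$. Every edge at a client $x$ has length at least $\frac34a(x)$. So if some client is not among the first $K$ centers, then $\ALG_K\geq3/4\geq3\OPT_K$. Otherwise, Lemma~\ref{lem:alg} applies. In both cases~\eqref{eq:ratio} holds.
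\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take the input just described, with $n=O(4^m)$ points and weights in $[1/6,1]$. Replace each point $x$ by $\lceil(6w(x))^p\rceil$ unweighted copies. The $\ell_p$-cost of a set $C$ of locations then lies between $6\cost(C)$ and $6(2n)^{1/p}\cost(C)$. Opening a location twice does not help, so by~\eqref{eq:ratio} every ordering has ratio at least $3\,(2/3)^{1/m}(2n)^{-1/p}$. Now choose $m=\lceil\sqrt p\,\rceil$.
\end{proof}

\section{The upper bound}\label{sec3}

We first restate the analysis of Dyer and Frieze so as to isolate what can go wrong below the factor $3$. We then show how to avoid this in Euclidean space.

\subsection{The greedy algorithm}\label{sec31}

Fix a target ratio $\rho\geq2$ and let $\lambda=\rho-1$. Both algorithms begin by opening a heaviest client. They then open one client in each \emph{step} until the cost is zero, and finally append the sites.

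Let $C$ be the set of centers at the start of a step. Write $f(x)=d(x,C)/a(x)$ for the current cost of a client $x$, and let $F=\max_xf(x)>0$. These values never increase from one step to the next. We call $x$ \emph{free} if $\tau(x,c)\geq F/\rho$ for all $c\in C$.

\begin{lemma}\label{lem:free}
An algorithm that opens a free client in every step has ratio $\cR\leq\rho$.
\end{lemma}

\begin{proof}
Suppose that $\ALG_k>0$. Since $F$ never increases, any two of the first $k+1$ centers $x,y$ satisfy $\tau(x,y)\geq\ALG_k/\rho$. Two of them share their nearest center in an optimal solution with $k$ centers, so $\OPT_k\geq\ALG_k/\rho$.
\end{proof}

We say that a client $v$ \emph{threatens} a client $x$ (possibly a center) if
$$a(x)>\lambda\, a(v)\qquad\text{and}\qquad d(x,v)<\frac{f(v)\,a(x)}{\lambda}.$$
A threat that is present in some step was also present in all earlier steps. The first center is never threatened, since it has the least tolerance.

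\begin{claim}\label{cl:threat}
(i) If $f(v)=F$ and $v$ is not free, then $v$ threatens a center.

(ii) If $v$ threatens $x$, then $f(v)>\frac\lambda2f(x)$.
\end{claim}

\begin{proof}
For (i), there is a center $c$ with $F a(v)\leq d(v,c)<\frac F\rho\big(a(v)+a(c)\big)$. Comparing the two ends gives $a(c)>\lambda a(v)$. Substituting this on the right gives $d(v,c)<F a(c)/\lambda$.

For (ii), we have $f(x)a(x)\leq d(x,v)+f(v)a(v)<2f(v)a(x)/\lambda$.
\end{proof}

This recovers the bound $\rho=\min\{3,1+\alpha\}$ of~\cite{DF85}. Suppose that the greedy choice $v$ is not free. Then it threatens a center $c$. This requires $\alpha>\lambda$, so $\lambda=2$. By (ii), the cost of $v$ exceeded the cost of $c$ when $c$ was opened, contrary to the greedy rule.

The factor $3$ is tight for this rule even on the line. Take clients at $0,1,2$ with weights $3,\,2,\,1+\varepsilon$, and a site at $4/3$. The rule opens $0$ and $2$, at cost $2$, whereas $0$ and $4/3$ have cost $\frac23(1+\varepsilon)$.

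\subsection{Beyond greedy in Euclidean space}\label{sec32}

From now on the input is Euclidean, $\rho=2.99$, and $\lambda=1.99$. Call a client \emph{safe} if no client threatens it. Each step of our algorithm is as follows.

\begin{quote}
Let $y$ be a free client with the largest cost $f(y)$. If some safe client threatens $y$, open one such client. Otherwise, open $y$.
\end{quote}

A step takes polynomial time. We must show that $y$ exists and that the opened client is free. The only Euclidean fact we need is that any four points satisfy
\begin{equation}\label{eq:four}
d(x_1,x_2)^2+d(x_1,x_3)^2+d(x_2,x_3)^2\leq3\big(d(u,x_1)^2+d(u,x_2)^2+d(u,x_3)^2\big).
\end{equation}
Indeed, with $u$ as the origin, the right side exceeds the left by $\|x_1+x_2+x_3\|^2$.

Call a client $x$ \emph{urgent} if $f(x)\geq0.974\,F$. Informally, if a client threatens an urgent client $x$ and is not free, then it is nearly a midpoint of all three sides of a triangle formed by $x$ and two centers. Inequality~\eqref{eq:four} rules this out.

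\begin{lemma}\label{lem:geo}
Suppose that every earlier step opened a client that was urgent in that step. Let $x$ be urgent, and let $u$ be a client with $a(x)>\lambda a(u)$ and $d(x,u)\leq0.52\,d(x,C)$. Then $u$ is free. In particular, every client that threatens an urgent client is free.
\end{lemma}

\begin{proof}
Rescale the weights and the distances so that $a(u)=1$ and $F=1$. Then $D=d(x,C)>0.974\lambda>1.938$.

Suppose that $u$ is not free. Then there is a center $c$, at distance $t=d(u,c)$, with $a(c)>\rho t-1$. We have $t\geq D-d(x,u)\geq0.48D>0.93$, and hence $a(c)>1.78$. In particular, $c$ is lighter than $u$, so it is not the first center.

Let $F'\geq1$ be the maximum cost at the start of the step that opened $c$. Let $c'$ be the center nearest to $u$ at that time, so that $d(u,c')\leq F'$. Since $c$ was urgent,
\begin{equation}\label{eq:cc}
0.974\,a(c)\,F'\leq d(c,c')\leq t+F'.
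\end{equation}
Dividing by $F'$ gives $0.974\,(2.99t-1)<t+1$, and so $t<1.04$.

On the other hand, $0.974\cdot1.78>\sqrt3$, so~\eqref{eq:cc} also gives $d(c,c')^2\geq3\,d(u,c')^2$. Apply~\eqref{eq:four} to the points $c,c',x$ and $u$, and subtract this inequality. Both $c$ and $c'$ are at distance at least $D$ from $x$, so we obtain
$$2D^2\leq3t^2+3(0.52D)^2.$$
Thus $t>0.62D>1.2$, a contradiction.

For the last statement, if $u$ threatens an urgent client $x$, then
$$d(x,u)<\frac{F a(x)}{\lambda}\leq \frac{d(x,C)}{0.974\lambda}<0.52\,d(x,C).\qedhere$$
\end{proof}

The algorithm may open a threatened client, but only if each client that threatens it is threatened in turn. These second threats supply a free client when one is later needed.

\begin{lemma}\label{lem:inv}
In every step, (a) there is a free client of cost at least $0.979\,F$, and (b) the opened client is free and urgent.
\end{lemma}

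\begin{proof}
We use induction on the steps. By (b) for the earlier steps, Lemma~\ref{lem:geo} applies to the current step and to all earlier ones.

For (a), take $v$ with $f(v)=F$. If $v$ is free, we are done. Otherwise $v$ threatens a center $c$, by Claim~\ref{cl:threat}(i). Consider the step that opened $c$, and mark its quantities with primes. Since $v$ already threatened $c$, the client $c$ was not safe. It was therefore opened as the free client of largest cost, and no safe client threatened it. In particular, $v$ was threatened in that step by some client $u$.

Let $T=f'(c)$. By (a) for that step, $T\geq0.979F'$. By Claim~\ref{cl:threat}(ii), $f'(v)>0.995\,T>0.974F'$. Thus $c$ and $v$ were both urgent, and by Lemma~\ref{lem:geo}, $v$ and $u$ were both free. The choice of $c$ now implies $f'(v)\leq T$ and $f'(u)\leq T$.

Since $v$ threatens $c$ in the current step,
$$T a(c)=d(c,C')\leq d(c,v)+f'(v)a(v)<\frac{(F+T)\,a(c)}{\lambda},$$
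so $T<F/(\lambda-1)$. Since $u$ threatened $v$ in the earlier step, $a(v)>\lambda a(u)$ and
$$d(v,u)<\frac{T a(v)}{\lambda}<\frac{F a(v)}{\lambda(\lambda-1)}<0.508\,d(v,C).$$
By Lemma~\ref{lem:geo} with $x=v$, the client $u$ is free in the current step. Its cost is
$$f(u)\geq\frac{d(v,C)-d(v,u)}{a(u)}>0.492\,\lambda F>0.979\,F,$$
which proves (a).

For (b), part (a) shows that $y$ exists and that $f(y)\geq0.979F$, so $y$ is free and urgent. Any client that threatens $y$ is free by Lemma~\ref{lem:geo}. It is also urgent, since by Claim~\ref{cl:threat}(ii) its cost exceeds $0.995\cdot0.979\,F>0.974\,F$.
\end{proof}

Lemmas~\ref{lem:free} and~\ref{lem:inv} give $\cR\leq2.99$, completing the proof of Theorem~\ref{thm2}.

\section{Conclusion}\label{sec4}

The agreement between the computational and the structural barrier for $k$-center does not survive the introduction of weights. In the worst case, a polynomial-time algorithm that knows $k$ does strictly better than an unbounded algorithm that does not.

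We have not determined the price in Euclidean space, or even on the line. It lies between $1+\sqrt2$ and $2.99$, and the latter constant has not been optimized. Two other questions remain. Our lower bound of $1+\alpha$ uses sites; what is the price if \emph{all} weights are within a factor $\alpha$ close to $1$? And can a randomized ordering achieve an expected ratio bounded away from $3$ at every level, in general metrics?

\end{document}
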